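# How many local minima can the empirical risk have? General bounds and extremal examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asgari, Montanari and Saeed bound the expected number of local minima of a multi-index empirical risk, inside a bounded region, by a rate function that depends on the loss. We ask how large this number can be, and whether any standard estimator reaches the maximum.

For a single-index loss with $m$ intervals of convexity, the largest possible rate is that of $m^d\binom nd$. A bound of the same form holds for any number of indices. In linear regression we prove the bound at finite $n$, up to a polynomial factor and over all of $\mathbb R^d$. We then show that it is attained with high probability, at every ratio $n/d>1$, by Tukey's loss and by the correctly specified Cauchy likelihood. In contrast, a Student likelihood with more than one degree of freedom is unimodal once $n/d$ is large. In fixed dimension, the number of modes of the Cauchy likelihood is a random power of $n$, whose law we identify.

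## 1 Introduction

The Kac–Rice formula turns the problem of counting the local minima of an empirical risk into a variational problem. Asgari, Montanari and Saeed [AMS25] carry this out for Gaussian multi-index models with $n$ samples in dimension $d\asymp n$. Their rate function has mainly been used to prove that landscapes are simple, either because the loss is convex or because $n/d$ is large [MS26].

This paper studies the opposite extreme. How large can the rate be? And since the theory counts minima in expectation and in a bounded region, how many minima does a typical sample have in total?

### 1.1 Setting

We observe $n$ independent pairs $(x_i,y_i)$ with $x_i\sim\mathsf N(0,I_d)$. The response is a function of $\Theta_0^{\mathsf T}x_i\in\mathbb R^{k_0}$ and of independent noise $w_i$. As in [AMS25], the unregularized risk is written
$$\hat R_n(\Theta)=\frac1n\sum_{i=1}^n\ell(\Theta^{\mathsf T}x_i,\Theta_0^{\mathsf T}x_i,w_i),\qquad \Theta\in\mathbb R^{d\times k}.\tag{1}$$
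Our sharpest results concern linear regression:
$$y_i=x_i\cdot\theta_0+w_i,\qquad \hat R_n(\theta)=\frac1n\sum_{i=1}^n\rho(r_i),\qquad r_i=y_i-x_i\cdot\theta.\tag{2}$$
We write $\psi=\rho'$ and call a component of $\{\rho''>0\}$ a *well*. Let $N$ be the number of critical points of (2) in $\mathbb R^d$ with positive definite Hessian.

**Example 1 (Bounded losses).** Tukey's loss $1-(1-r^2)_+^3$, Welsch's loss $1-e^{-r^2}$ and the Geman–McClure loss $r^2/(1+r^2)$ each have one well.

**Example 2 (Student likelihood).** Let $w_i$ have density proportional to $(1+w^2)^{-(\gamma+1)/2}$. This is a rescaled Student law with $\gamma$ degrees of freedom, and $\gamma=1$ is the Cauchy law. Maximum likelihood corresponds to
$$\rho(r)=\tfrac12\log(1+r^2),\qquad \psi(r)=\frac r{1+r^2}.$$
The only well is $(-1,1)$. We have $\psi(\pm1)=\pm\frac12$ and $|\psi(r)|\le\min(\frac12,|r|^{-1})$.

### 1.2 Summary of approach and results: Counting elemental fits

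An *elemental fit* is a parameter that fits $d$ of the $n$ observations exactly. The Cauchy–Binet formula splits the determinant in the Kac–Rice integral into $\binom nd$ terms, one per elemental fit. We show that each term contributes at most $m^d$, up to a polynomial factor, where $m$ is the number of wells.

For the converse we find many nearly singular elemental fits and show that a local minimum lies next to each. For the Student loss there is an obstruction. Every critical point satisfies $\sum_i\psi(r_i)\,x_i\cdot(\theta-\theta_0)=0$, that is,
$$\sum_i\psi(r_i)w_i=\sum_i\frac{r_i^2}{1+r_i^2}.\tag{3}$$
Far from $\theta_0$ and for large $n/d$, the right side is close to $n$. A distant minimum must therefore nearly fit observations whose errors add up to $2n$ in absolute value. This explains the role of the first moment of the noise.

**Summary of main results:**

1. The rate function of [AMS25] obeys a bound that depends only on the multiplicity of $\nabla\ell$. For $k=1$ we find the optimal bound (Theorem 1).
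2. In regression, the number of minima in $\mathbb R^d$ is at most $m^d\binom nd$ times a polynomial (Theorem 2).
3. Bounded losses and Student likelihoods with $\gamma\le1$ attain this bound with high probability. For $\gamma>1$ and large $n/d$ the minimum is unique (Theorem 3). For Example 1, a large bounded ball already captures almost the whole exponent (Theorem 4).
4. In fixed dimension the Cauchy likelihood has $n^{(d-J)_++o(1)}$ modes, for an explicit random integer $J$ (Theorem 5).

### 1.3 Related work

Kac–Rice formulas for the empirical risk were obtained in [MBB20, AMS25] and simplified in [MS26, MBB26]. The rigorous results there concern expected counts in bounded regions. Mei, Bai and Montanari [MBM18] and Montanari and Saeed [MS26] show that robust regression has a simple landscape in a fixed ball when $n/d$ is large enough. For spherical pure spin glasses, Subag [Sub17] showed that expected counts can be typical.

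Minima near exact fits are a familiar phenomenon. Least median of squares has many [SS86], and so does nonsmooth phase retrieval, in expectation and in fixed dimension [WDJ26]. Auer, Herbster and Warmuth [AHW95] design data for which one neuron has $\lfloor n/d\rfloor^d$ minima. Here the loss is fixed and smooth, the data follow the model, and the upper and lower bounds match.

The closest predecessor is the theorem of Reeds [Ree85]: the number of non-global modes of the Cauchy *location* likelihood converges to a Poisson law with mean $1/\pi$. The threshold $2n$ for a single outlier is the mechanism behind his result.

### Notations

We write $|\cdot|$ for the Euclidean norm and $\mathsf H(p)=-p\log p-(1-p)\log(1-p)$. The matrix $X$ has rows $x_i$, and a subscript $I$ selects rows or coordinates. "With high probability" (w.h.p.) refers to $n\to\infty$. In proofs about (2) we translate so that $\theta_0=0$, and put $F=n\hat R_n$ and $r=w-X\theta$. Standard bounds for Gaussian matrices and empirical processes can be found in [Ver18].

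## 2 Main results I: General losses

### 2.1 Definitions

Let $n/d\to\alpha>1$ and $p=1/\alpha$. Assume that $\ell(v,v_0,w)$ is $C^2$ in $v\in\mathbb R^k$, with bounded Hessian $W=\nabla_v^2\ell$.

Let $\mu$ be a law for $(t,t_0)\in\mathbb R^{k+k_0}$ with second moment matrix $R\succ0$, whose blocks are $R_{11},R_{10},R_{01},R_{00}$. Let $\nu$ be a law for $(v,v_0,w)$ such that $\Sigma=\mathbb E_\nu[\nabla\ell\,\nabla\ell^{\mathsf T}]$ is finite and positive definite. Denote by $\mu_{\rm MP}$ the limiting spectral law of $n^{-1}\sum_iW_i\otimes x_ix_i^{\mathsf T}$, where the $W_i$ are i.i.d. under $\nu$ and independent of $X$.

The rate function of [AMS25, Theorem 1] for the risk (1) is
$$\begin{aligned}\Phi(\mu,\nu)={}&\frac{kp}2\log p-kp\int\log\lambda\,\mu_{\rm MP}(d\lambda)+\frac p2\log\det\Sigma-\frac p2\operatorname{Tr}R_{11}\\&+\mathrm{KL}\big(\nu_{\cdot|w}\,\|\,\mathsf N(0,R)\big)+p\,\mathrm{KL}\big(\mu_{\cdot|t_0}\,\|\,\mathsf N(0,I_k)\big).\end{aligned}\tag{4}$$
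Call $(\mu,\nu)$ *admissible* if $\mathbb E_\nu[\nabla\ell\,(v,v_0)^{\mathsf T}]=0$ and $\mu_{\rm MP}$ is supported on $[0,\infty)$. That theorem bounds the growth rate of the expected number of regular local minima by the supremum of $-\Phi$ over admissible pairs in a bounded region.

We say that $\ell$ has *multiplicity at most $m$* if the following holds for all $j\le k$, all $U,U'\in\mathbb R^{k\times j}$ and all $(v,v_0,w)$. The map $x\mapsto U'^{\mathsf T}\nabla\ell(v+Ux,v_0,w)$ takes each value at no more than $m^j$ points where its Jacobian is nonsingular.

### 2.2 The largest possible rate

**Theorem 1.** *Let $(\mu,\nu)$ be admissible.*

*(a) If $\ell$ has multiplicity at most $m$, then $-\Phi(\mu,\nu)\le k\,[\mathsf H(p)+p\log(km)]$.*

*(b) If $k=1$ and each $\ell(\cdot,v_0,w)$ has at most $m$ wells, then*
$$-\Phi(\mu,\nu)\le \mathsf H(p)+p\log m .$$
*The right side is the supremum of $-\Phi$ over such losses and admissible pairs.*

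**Remark 1.** Neither bound depends on the size of the region or of the derivatives of $\ell$. A loss built from polynomials, $\exp$ and $\log$ has finite multiplicity, by o-minimality [Wil96]. This includes the usual losses for two-layer sigmoid networks. We do not claim that the constant $km$ is optimal when $k\ge2$.

## 3 Main results II: Robust regression

### 3.1 Assumptions

**Assumption 1 (Noise).** The $w_i$ have a bounded density $\varphi$, and $\mathbb E|w_1|^\tau<\infty$ for some $\tau>0$.

**Assumption 2 (Wells).** The loss $\rho$ is $C^2$ and has $m\ge1$ wells, all contained in $[-b,b]$.

**Assumption 3 (Bounded loss).** Each well contains a zero of $\psi$. As $|r|\to\infty$, we have $\psi(r)\to0$ and $\rho''(r)=O(|r|^{-2-\kappa})$ for some $\kappa>0$.

Assumptions 1 and 2 hold throughout. Assumption 3 is used only where stated.

### 3.2 An upper bound over the whole space

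**Theorem 2.** *For $2\le d<n$ and every $M>0$,*
$$\mathbb E\big[N\,\mathbf 1_{|w|\le M}\big]\le\Big(1+2\pi d\sqrt n\,\|\varphi\|_\infty\,(M+b\sqrt d)\Big)\,m^d\binom nd .$$

### 3.3 The typical number of local minima

**Theorem 3.** *Let $n/d\to\alpha\in(1,\infty)$. The following hold w.h.p.*

*(a) Under Assumption 3, $\log N=\log\big[m^d\binom nd\big]+O(\log^7n)$.*

*(b) For the Student likelihood with $\gamma\le1$, $\log N=\log\binom nd+O(\log^7 n)$.*

*(c) For the Student likelihood with $\gamma>1$, if $\alpha\ge\alpha_0(\gamma)$, there is exactly one critical point in $\mathbb R^d$.*

The minima constructed in (a) and (b) have diverging norm. For the losses of Example 1 this is not essential. Let $N(R)$ count the minima with $|\theta-\theta_0|\le R$.

**Theorem 4.** *Let $n/d\to\alpha\in(1,\infty)$, and let Assumption 3 hold with $m=1$. For every $\eta>0$ there is $R<\infty$ such that w.h.p.*
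$$\Big|\frac1n\log N(R)-\mathsf H(1/\alpha)\Big|\le\eta .$$

**Remark 2 (Order of limits).** The results of [MBM18, MS26] fix the radius and then take $n/d$ large. In the other order, Tukey's loss has the largest growth rate that any loss with one well can have. We have not proved the analogue of Theorem 4 for the Cauchy likelihood.

## 4 Application: The Cauchy likelihood in fixed dimension

Let $J_n$ be the least $j$ for which the $j$ largest values of $|w_i|$ add up to more than $2n$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit Poisson process. For Cauchy noise, the largest values of $|w_i|/n$ converge jointly to $2/(\pi\Gamma_i)$. Hence
$$J_n\Rightarrow J:=\min\Big\{j:\ \sum_{i\le j}\Gamma_i^{-1}>\pi\Big\},$$
and $J$ is finite almost surely.

**Theorem 5.** *For the Cauchy likelihood with $d$ fixed and $n\to\infty$,*
$$\log N=(d-J_n)_+\log n+O_{\mathbb P}(\log\log n),\qquad \mathbb P(N>1,\ J_n>d)\to0 .$$
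*In particular, $\log N/\log n\Rightarrow(d-J)_+$.*

**Remark 3.** We have $\mathbb P(J=1)=1-e^{-1/\pi}\approx0.27$, which is the probability of a false mode in Reeds' theorem. Already for $d=2$, this event produces $n^{1+o(1)}$ false modes.

## 5 General losses: Proof of Theorem 1

We use the variational bound on the logarithmic potential from [AMS25], which involves only the law of $W$. If $W$ is bounded and $W\succeq0$, then for every $S\succ0$,
$$k\int\log\lambda\,\mu_{\rm MP}(d\lambda)\le\alpha\,\mathbb E\log\det(I+WS)-\log\det S-k(1+\log\alpha).\tag{5}$$

**Step 1: Choice of coordinates.** Let $Q=R_{11}-R_{10}R_{00}^{-1}R_{01}$. Gaussians maximize entropy, so
$$\mathrm{KL}\big(\mu_{\cdot|t_0}\|\mathsf N(0,I_k)\big)\ge\tfrac12(\operatorname{Tr}R_{11}-k-\log\det Q).$$
By the chain rule, the other divergence in (4) is at least $\mathrm{KL}(\nu_{\cdot|v_0,w}\|\mathsf g)$, where $\mathsf g=\mathsf N(R_{10}R_{00}^{-1}v_0,Q)$.

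Diagonalize $Q^{1/2}\Sigma Q^{1/2}=O\Lambda O^{\mathsf T}$ and put $T=Q^{1/2}O\Lambda^{-1/4}$. In the coordinates $T^{-1}v$, both $Q$ and $\Sigma$ become $\Lambda^{1/2}=:\operatorname{diag}(\sigma_a^2)$.

Replacing $W$ by the larger matrix $T^{-\mathsf T}(T^{\mathsf T}WT)_+T^{-1}$ can only increase the left side of (5). Apply (5) to this matrix with $S=t\sqrt p\,TT^{\mathsf T}$, where $t>0$. In the new coordinates, which we keep from now on, the result is
$$-\Phi\le\mathbb E_\nu\log\det(I+t\sqrt p\,W_+)-\frac{kp}2-\mathrm{KL}(\nu_{\cdot|v_0,w}\|\mathsf g)-kp\log t .$$
Since $k=\mathbb E_\nu\sum_a(\partial_a\ell)^2/\sigma_a^2$, the Gibbs variational inequality gives
$$-\Phi\le\sup_{v_0,w}\log\int\det(I+t\sqrt p\,W_+)\,e^{-\frac p2\sum_a(\partial_a\ell)^2/\sigma_a^2}\,\mathsf g(dv)-kp\log t.\tag{6}$$

**Step 2: Change of variables.** The $j$-th elementary symmetric function of the eigenvalues of $W_+$ is at most the nuclear norm of $\wedge^jW$. It is therefore at most $\sum_{|A|=|B|=j}|\det W_{BA}|$.

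Fix $A$ and $B$. Since $W$ is symmetric, we may assume $\prod_B\sigma_a\le\prod_A\sigma_a$. Bound the density of $v_A$ by its maximum, keep only the factors $a\in B$ in the exponential, and apply the area formula to $v_A\mapsto(\partial_a\ell)_{a\in B}$. This gives
$$\int|\det W_{BA}|\,e^{-\frac p2\sum_a(\partial_a\ell)^2/\sigma_a^2}\,\mathsf g(dv)\le m^jp^{-j/2}.$$
The integral in (6) is thus at most $\sum_j\binom kj^2(mt)^j\le(1+kmt)^k$. Part (a) follows from
$$\inf_{t>0}\{\log(1+ct)-p\log t\}=\mathsf H(p)+p\log c .$$
For $k=1$ only points with $\ell''>0$ contribute, and $\ell'$ is injective on each well. This proves the bound in (b).

**Step 3: Optimality.** Take $k_0=0$. Choose $\ell(v)$ with $m$ wells and with $\ell'=0$ outside a compact interval $\mathcal K$. Require $\ell'(v)=v-z_j$ near a point $z_j\ne0$ of the $j$-th well. Let $\mu=\mathsf N(0,K^2)$ and
$$\nu=(1-\beta)\nu_0+\frac\beta m\sum_{j=1}^m\nu_j,\qquad\beta>p .$$
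Here $\nu_0$ is $\mu$ conditioned on $\mathcal K^c$, and $\nu_j$ is $\mathsf N(z_j,\sigma^2)$ conditioned on $|v-z_j|\le\sqrt\sigma$. Shifting $\nu_1$ by $O(\sigma^2)$ ensures $\mathbb E_\nu[v\ell']=0$.

Under $\nu$ the Hessian $W$ is Bernoulli$(\beta)$. The pair is therefore admissible, and $\mu_{\rm MP}$ is a dilated Marchenko–Pastur law whose logarithmic moment tends to $\log p-1$ as $\beta\downarrow p$. After this limit, let $K\to\infty$ and $\sigma\to0$. Then $\Sigma\sim p\sigma^2$ and
$$\mathrm{KL}(\nu\|\mathsf N(0,K^2))=-\mathsf H(p)-p\log m+p\log(K/\sigma)-p/2+o(1).$$
The two terms of (4) that involve only $\mu$ add up to $-p/2-p\log K$. Hence $\Phi\to-\mathsf H(p)-p\log m$. ∎

## 6 A Kac–Rice formula over elemental fits: Proof of Theorem 2

### 6.1 Two lemmas

Fix $I\subset[n]$ with $|I|=d$ and $X_I$ invertible. Let $\sigma\in[m]^I$ assign a well to each $i\in I$. Stationarity reads
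$$\psi(r_I)=-X_I^{-\mathsf T}X_{I^c}^{\mathsf T}\,\psi(r_{I^c}).\tag{7}$$
If each $r_i$, $i\in I$, lies in well $\sigma_i$, this determines $r_I$ as a $C^1$ function of $r_{I^c}$ on an open set.

**Lemma 1.** *For fixed $X$ and measurable $g\ge0$, the sum over the minima counted by $N$ satisfies*
$$\mathbb E_w\sum_\theta g(\theta,r)\le\sum_{I,\sigma}|\det X_I|\iint g(\theta,r)\,\varphi^{\otimes n}(r+X\theta)\,d\theta\,dr_{I^c},$$
*where $r_I$ is given by (7).*

*Proof.* Let $D=\operatorname{diag}\rho''(r_i)$. At such a minimum, $0\prec\nabla^2F=X^{\mathsf T}DX\preceq X^{\mathsf T}D_+X$. By Cauchy–Binet,
$$1\le\sum_I\frac{(\det X_I)^2\prod_{i\in I}(D_{ii})_+}{\det\nabla^2F}.$$
Insert this inequality and split each term according to $\sigma$. By (7) and a Schur complement, the map $(\theta,r_{I^c})\mapsto w=r+X\theta$ has Jacobian
$$\det\begin{pmatrix}X_I&-D_I^{-1}X_I^{-\mathsf T}X_{I^c}^{\mathsf T}D_{I^c}\\X_{I^c}&I_{n-d}\end{pmatrix}=\frac{\det\nabla^2F}{\det X_I\,\det D_I}.$$
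The area formula gives the claim. ∎

**Lemma 2.** *Almost surely, no $\theta$ fits $d+1$ observations exactly, and every critical point with $\psi(r)\neq0$ has a nonsingular Hessian.*

*Proof.* The first claim holds because $w$ has a density. In the coordinates $(\theta,X,r)$, the set $\{X^{\mathsf T}\psi(r)=0,\ \psi(r)\ne0\}$ is a $C^1$ manifold of dimension $n(d+1)$. Its projection to $(X,w)$ is singular exactly where $\det\nabla^2F=0$. Apply Sard's theorem. ∎

In particular, for the Student loss $N$ counts all local minima.

### 6.2 Averaging over the design

Apply Lemma 1 with $g=\mathbf 1_{|w|\le M}$ and fix $(I,\sigma)$. Primes denote restriction to $I^c$. Write
$$\zeta=\psi(r_I),\qquad\xi=\psi(r'),\qquad\Psi=(\zeta,\xi),\qquad A=M+b\sqrt d .$$
Where $\xi=0$, the vector $r_I$ is constant, so this part of the integral contributes at most $1$. It remains to show that the expectation $\mathcal T$ of the rest is at most $2\pi d\sqrt n\,\|\varphi\|_\infty A$.

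**Step 1: Conditioning.** Fix $r'$ with $\xi\ne0$, and $\theta=Re$ with $|e|=1$. Put $z=Xe$. Given $X_I$, the vector $\zeta$ is the image of $X_{I^c}^{\mathsf T}\xi$ under $-X_I^{-\mathsf T}$. Changing variables gives, for any $G\ge0$,
$$\mathbb E\big[|\det X_I|\,G(\zeta,z)\big]=\int\frac{d\zeta}{(2\pi|\Psi|^2)^{d/2}}\ \mathbb E\big[(\det X_I)^2G(\zeta,z)\,\big|\,X^{\mathsf T}\Psi=0\big].$$
Use an orthonormal basis that starts with $e$. Under the conditioning, the columns of $X$ are independent with law $\sqrt{2\pi}\,|\Psi|\,\delta(z\cdot\Psi)\,\mathsf N(0,I_n)(dz)$. Their restrictions to $I$ have covariance $C=I_d-\zeta\zeta^{\mathsf T}/|\Psi|^2$. Hence
$$\frac{\mathbb E[(\det X_I)^2\mid z,\,X^{\mathsf T}\Psi=0]}{(d-1)!}=z_I^{\mathsf T}\operatorname{adj}(C)\,z_I=\frac{|\xi|^2|z_I|^2+(\zeta\cdot z_I)^2}{|\Psi|^2}.$$
This is at most $|z_I|^2$, and $|z_I|\le A/R$ when $|w|\le M$. It is also at most $|\xi|^2|z|^2/|\Psi|^2$, because $\zeta\cdot z_I=-\xi\cdot z'$. Its product with the Gaussian factor $e^{-|z_I|^2/2}$ is therefore at most
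$$B=\min\Big\{\frac{A^2}{R^2},\ (1+|z'|^2)\frac{|\xi|^2}{|\Psi|^2}\Big\}.$$

**Step 2: Integration.** The density of $\zeta\cdot w_I$ is at most $\sqrt d\,\|\varphi\|_\infty/|\zeta|$. Thus
$$\int\varphi^{\otimes d}(r_I+Rz_I)\,\delta(z\cdot\Psi)\,dz_I\le R^{1-d}\sqrt d\,\|\varphi\|_\infty/|\zeta| .$$
Polar coordinates in $\theta$ now give, with $z'$ standard Gaussian,
$$\mathcal T\le\frac{|S^{d-1}|\,(d-1)!\,\sqrt{2\pi d}\,\|\varphi\|_\infty}{(2\pi)^d}\int_0^\infty\!dR\ \mathbb E_{z'}\!\int dr'\,\varphi^{\otimes(n-d)}(r'+Rz')\int_{\mathbb R^d}\frac{B\,d\zeta}{|\zeta|\,|\Psi|^{d-1}} .$$
Substituting $|\zeta|=s|\xi|$ shows that the last integral does not depend on $r'$. The integral over $r'$ is then at most $1$. Next use $\int_0^\infty\min(A^2/R^2,c^2)\,dR=2Ac$, together with
$$\mathbb E\sqrt{1+|z'|^2}\le\sqrt n,\qquad\int_0^\infty\frac{s^{d-2}\,ds}{(1+s^2)^{d/2}}\le\frac\pi2 .$$
The integrals contribute at most $\pi A\sqrt n\,|S^{d-1}|$. Finally, the duplication formula gives
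$$\frac{|S^{d-1}|^2(d-1)!}{(2\pi)^d}=\frac{2\,\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac d2)}\le\sqrt{2d/\pi},$$
and the bound on $\mathcal T$ follows. ∎

## 7 Nearly singular fits: Proof of Theorem 3(a) and (b)

By Assumption 1, $|w|\le n^{C}$ w.h.p. The upper bounds in Theorems 3 and 4 therefore follow from Theorem 2 and Markov's inequality.

### 7.1 A criterion for a local minimum

For $|I|=d$, use $a=r_I$ as coordinates on $\mathbb R^d$. With $q_l=X_I^{-\mathsf T}x_l$,
$$F=\sum_{i\in I}\rho(a_i)+G(a),\qquad G(a)=\sum_{l\notin I}\rho(r_l(a)),\qquad r_l(a)=w_l-q_l\cdot(w_I-a).\tag{8}$$
Suppose that throughout a box $\prod_i[a_i^-,a_i^+]$ we have
$$\|\nabla G\|_\infty<\min_i\min\{\psi(a_i^+),-\psi(a_i^-)\}.\tag{9}$$
Then $F$ increases outward across every face, so it has a local minimum in the interior.

### 7.2 Many subsets with a prescribed near-dependence

**Lemma 3.** *Let $s=\lceil\log^6n\rceil$. Fix $K>0$, a set $T\subset[n]$ of size $s$, and a unit vector $e\in\mathbb R^T$. W.h.p. there are at least $\binom nd\exp(-C\log^7n)$ sets $I\supset T$ of size $d$ with the following property. For some $u\in\mathbb R^I$ with $u_T=e$ and $\|u_{I\setminus T}\|_\infty\le\log^{-2}n$,*
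$$q_l=\xi_l\,u+f_l,\qquad|\xi_l|\ge n^K,\qquad|f_l|\le n^5\qquad\text{for all }l\notin I .$$

*Proof.* Put $g=X_T^{\mathsf T}e$ and $\varepsilon=n^{-K-2}$. For $A\subset T^c$ of size $d-s$, let $g_A$ be the projection of $g$ onto $\ker X_A$. Let $E_A=\{|g_A|\le\varepsilon\}$ and $Z=\sum_A\mathbf 1_{E_A}$.

**Step 1: $Z$ concentrates.** Since $|g_A|^2\sim\chi_s^2$,
$$\mathbb P(E_A)\ge e^{-\varepsilon^2/2}\frac{(\varepsilon^2/2)^{s/2}}{\Gamma(s/2+1)},\qquad\text{so}\qquad\mathbb EZ\ge\binom nde^{-Cs\log n}.$$
Suppose $|A\setminus A'|=t\ge s^3$. Let $\bar g$ be the projection of $g$ onto $\ker X_{A\cap A'}$, which has dimension $s+t$. Given $g$ and $X_{A\cap A'}$, the ratios $|g_A|^2/|\bar g|^2$ and $|g_{A'}|^2/|\bar g|^2$ are independent Beta$(s/2,t/2)$ variables. Each of the two events thus has conditional probability at most
$$\frac{\varepsilon^s\,\Gamma(\frac{s+t}2)}{|\bar g|^s\,\Gamma(\frac s2+1)\,\Gamma(\frac t2)} .$$
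Since $\mathbb E|\bar g|^{-2s}=2^{-s}\Gamma(\frac{t-s}2)/\Gamma(\frac{t+s}2)$, we obtain
$$\frac{\mathbb P(E_A\cap E_{A'})}{\mathbb P(E_A)^2}\le e^{\varepsilon^2}\,\frac{\Gamma(\frac{t+s}2)\Gamma(\frac{t-s}2)}{\Gamma(\frac t2)^2}=1+o(1).$$
Pairs with $t<s^3$ add at most $n^{2s^3}\mathbb EZ=o((\mathbb EZ)^2)$ to $\mathbb EZ^2$. Hence $Z/\mathbb EZ\to1$ in probability.

**Step 2: Given $E_A$, the set $I=T\cup A$ has the property w.h.p.** Write $g=g_A+X_A^{\mathsf T}c$ and $u=(e,-c)$, so that $X_I^{\mathsf T}u=g_A$.

The event $E_A$ is independent of $(X_A,c)$. Given $X_A$, each $c_i$ is centered Gaussian with variance $((X_AX_A^{\mathsf T})^{-1})_{ii}$, and the reciprocal of this variance is $\chi^2_{s+1}$. Hence $\|c\|_\infty\le C\sqrt{\log n/s}\le\log^{-2}n$ w.h.p.

Let $Y$ be the $(d-1)\times d$ matrix whose rows are those of $X_A$ and the vectors $X_T^{\mathsf T}e'$, with $e'$ ranging over an orthonormal basis of $e^\perp$. Let $\omega$ be a unit vector in $\ker Y$. Given $E_A$, the matrix $Y$ and the vectors $x_l$, $l\notin I$, are still independent standard Gaussian. The direction of $g_A$ is uniform in $\ker X_A$. So w.h.p., for all $l\notin I$,
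$$\sigma_{\min}(Y)\ge n^{-2},\qquad|x_l|\le n,\qquad|\omega\cdot x_l|\ge n^{-2},\qquad|\omega\cdot g_A|\ge|g_A|/n .$$
Put $\xi_l=(\omega\cdot x_l)/(\omega\cdot g_A)$. Then $|\xi_l|\ge n^K$. The vector $x_l-\xi_lg_A$ lies in the row space of $Y$ and has norm at most $2n^2$. It therefore equals $X_I^{\mathsf T}f_l$ with $|f_l|\le2n^4$.

By Markov's inequality, only $o(\mathbb EZ)$ of the sets counted by $Z$ fail, w.h.p. ∎

### 7.3 Concluding the proof

Let $I$ be as in Lemma 3, and put $h(a)=u\cdot(w_I-a)$. Suppose $\|a\|_\infty\le b+1$ and $|h(a)|\ge1/(2n)$. For $K$ large, (8) gives
$$|r_l(a)|\ge|\xi_lh(a)|/2\ge n^{K/2},\qquad\|q_l\|_\infty\le2|\xi_l|\,\|u\|_\infty .$$
Since $\|u\|_\infty\le1$, it follows that
$$\|\nabla G\|_\infty\le\frac{4\|u\|_\infty}{|h(a)|}\sum_{l\notin I}|r_l\psi(r_l)|,\qquad\|\nabla^2G\|_{\rm op}\le\frac{16n}{h(a)^2}\sum_{l\notin I}r_l^2|\rho''(r_l)| .\tag{10}$$
At such a point, $I$ is exactly the set of residuals in $[-b-1,b+1]$. Different sets $I$ therefore give different minima.

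**Part (a).** Take $T=[s]$ and $e=(1,0,\dots,0)$. Let $z\in\mathbb R^I$ be one of the $m^d$ vectors whose entries are zeros of $\psi$ inside wells. Given $X$, the density of $h(z)$ is at most $\|\varphi\|_\infty$. Hence w.h.p. at least half of the pairs $(I,z)$ have $|h(z)|\ge1/n$.

On the box $\|a-z\|_\infty\le n^{-3}$, both bounds in (10) are $O(n^{4-K\kappa/2})$. The right side of (9) is at least $cn^{-3}$. For $K$ large, each of these boxes contains a minimum with positive definite Hessian.

**Part (b).** Condition on $w$. Let $j=\lceil\log n\rceil$, and let $S$ be the sum of the $j$ largest $|w_i|$. Then $S/n\to\infty$ in probability, and $\|w\|_1\le S\log n$ w.h.p. For $\gamma=1$, this follows from $\sum_i\Gamma_i^{-1}=\infty$ and $\|w\|_1=O_{\mathbb P}(n\log n)$. For $\gamma<1$, both $\|w\|_\infty$ and $\|w\|_1$ have order $n^{1/\gamma}$ in probability.

Choose $T$ to contain these $j$ indices. Put $e_i=\operatorname{sign}(w_i)/\sqrt j$ on them and $e_i=0$ elsewhere. Then $\|u\|_\infty=j^{-1/2}$. For $a\in[-1,1]^I$,
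$$\sqrt j\,h(a)\ge S-\sqrt j\,\|w\|_1\log^{-2}n-n\ge S/2 .$$
By (10), $\|\nabla G\|_\infty\le8n/S<\frac12$. So (9) holds on $[-1,1]^I$ for every set $I$ in Lemma 3. ∎

## 8 Minima in a bounded ball: Proof of Theorem 4

We use a weighted second moment. As in [AP04], the weights are balanced so that the term linear in the overlap vanishes. As in [Fri90], concentration then raises the probability to $1-o(1)$.

Translate $\rho$ and $w$ so that the zero of $\psi$ in the well is $0$. Outside the well, $\psi$ is nonincreasing on each side and tends to $0$. Hence
$$\rho(r)-\rho(0)\ge c\min(r^2,1).\tag{11}$$

Let $P=\{i:1/L\le|w_i|\le L\}$ and $n'=|P|$. Choose $L$ so that $p'=\lim d/n'<1$ and $\lim\frac1n\log\binom{n'}d>\mathsf H(1/\alpha)-\eta/2$. Condition on a sequence $w$ for which these limits hold and $\sum|w_i|^\tau\le Cn$. For small $\delta>0$, set
$$s=2\lceil\delta n\rceil,\qquad\beta=\frac{d+s}{n'},\qquad R=\delta^{-33/\min(\kappa,\tau,2)},\qquad M=R^{1/3}.$$
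Constants may depend on $L$ but not on $\delta$. We write $o_\delta$ for quantities that vanish as $n\to\infty$ and then $\delta\to0$.

For $i\in P$, let $f_i^1$ and $f_i^0$ be the densities, relative to $\mathsf N(0,1)$, of
$$\mathsf N\Big(\frac{w_i}R,\,R^{-4}\Big)\qquad\text{and}\qquad\mathsf N\Big(-\frac{\beta\,w_i}{(1-\beta)R},\,1\Big).$$
For $I\subset P$ of size $d+s$ and a unit vector $e$, let $\mathbb P_{I,e}$ be the law of $X$ with likelihood ratio
$$\Lambda_{I,e}=\prod_{i\in I}f_i^1(x_i\cdot e)\prod_{i\in P\setminus I}f_i^0(x_i\cdot e).$$
Let $Z_I$ be the average of $\Lambda_{I,e}$ over the sphere, and let $Z$ be the average of $Z_I$ over $I$.

### 8.1 A barrier under the tilted law

Define the ellipsoid
$$\Omega_e=\{R(1+t)e+\theta':\ \theta'\perp e,\ t^2+|\theta'|^2\le1/4\}$$
and the function $F_I=\sum_{i\in I}(\rho(r_i)-\rho(0))$. Call $(I,e)$ a *trap* if the following hold.

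1. The sum $\sum_{l\notin I}\rho(r_l)$ varies by at most $\delta^{10}n$ over $\Omega_e$.
2. We have $F_I(Re)\le\delta^{10}n$, and $F_I\ge3\delta^{10}n$ on $\partial\Omega_e$.
3. At every point of $\Omega_e$, the set $\{i:|r_i|\le M\}$ differs from $I$ in at most $\delta n$ elements.

**Lemma 4.** *For small $\delta$, the pair $(I,e)$ is a trap w.h.p. under $\mathbb P_{I,e}$, uniformly in $(I,e)$.*

*Proof.* The restriction $X^\perp$ of $X$ to $e^\perp$ is standard Gaussian, so $\|X^\perp\|_{\rm op}\le3\sqrt n$ w.h.p.

Consider $l\notin I$ with $|x_l\cdot e|\ge8M/R$, $|w_l|\le M$ and $|x_l\cdot\theta'|\le M$. Then $|r_l|\ge2M$, with the same sign at $\theta$ and at $Re$. Its loss changes by $O(M^{-\kappa})$ between these points. Uniformly on $\Omega_e$, at most $Cn(M/R+M^{-\tau}+M^{-2})\le C\delta^{11}n$ indices $l\notin I$ are not of this kind. This proves condition 1.

On $I$, the residual vector is within $C\sqrt n/R$ of
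$$\tilde r=-[w_I,X_I^\perp]\binom t{\theta'}.$$
In particular $|r_I|^2\le Cn$. Together with the previous paragraph, this gives condition 3. Since $\rho$ is Lipschitz, we also get the first half of condition 2.

For the second half we use [HMT11, Proposition 10.4]. A Gaussian $(d+j)\times d$ matrix with $j\ge4$ satisfies
$$\mathbb P\big(\sigma_{\min}\le\varepsilon j/(3\sqrt{d+j})\big)\le\varepsilon^j,\qquad0<\varepsilon\le1.$$
Take $j=s/2$ and $\varepsilon=\delta^2$. There are at most $(3/\delta)^{j}$ choices of $d+j$ rows in $I$. By rotation invariance, replacing one Gaussian column by a fixed vector of norm at least $\sqrt d/L$ loses only a constant factor, outside probability $e^{-n/2}$.

A union bound shows that w.h.p. every such submatrix of $[w_I,X_I^\perp]$ has $\sigma_{\min}\ge\delta^4\sqrt n$. On $\partial\Omega_e$, more than $j$ entries of $\tilde r$ therefore have modulus at least $\delta^4/2$. By (11), $F_I\ge c\delta^9n-Cn/R$ there. ∎

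### 8.2 The second moment

**Lemma 5.** *For small $\delta$ and large $n$, we have $\mathbb EZ^2\le n^3$ and $\max_I\mathbb EZ_I^2\le e^{no_\delta}$.*

*Proof.* The overlap $q=e\cdot e'$ has density at most $\sqrt d\,(1-q^2)^{(d-3)/2}$. Given $q$, index $i$ contributes a factor $K_i^{jj'}(q)=\mathbb E[f_i^j(g)f_i^{j'}(g')]$, where $g,g'$ are standard normal with correlation $q$. With $a=1-R^{-4}$, Gaussian integration gives
$$K_i^{11}(q)=(1-a^2q^2)^{-1/2}\exp\frac{q\,w_i^2}{R^2(1+aq)} .$$
The exponential is at most $1+o_\delta$. The other three kernels equal $1+o_\delta$, uniformly in $q$ and $i$.

**Small overlaps.** At the cost of a factor $(n+1)^2$, replace $I$ and $I'$ by independent Bernoulli$(\beta)$ subsets of $P$. Index $i$ then contributes the kernel $K_i(q)$ of the mixture $\beta f_i^1+(1-\beta)f_i^0$.

This mixture is a centered law. Its Hermite expansion therefore gives $K_i(q)=1+\sum_{j\ge2}c_{ij}^2q^j$. For $|q|\le q_0$,
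$$K_i(q)-1\le\frac{q^2}{q_0^2}\big(K_i(q_0)-1\big)=\frac{q^2}{q_0^2}\Big[p'^2\big((1-q_0^2)^{-1/2}-1\big)+o_\delta\Big].$$
Because $p'^2<p'$, we can fix $q_0$ so that the right side is at most $(d-3)q^2/(2n')$ for all small $\delta$. These overlaps contribute $O(n^{5/2})$ to $\mathbb EZ^2$.

**Large overlaps.** For every $q$, the integrand of $\mathbb E[Z_IZ_{I'}]$ is at most
$$e^{no_\delta}(1-a^2q^2)^{(d-3-|I\cap I'|)/2}\le e^{no_\delta}R^{2(s+3)}(1-a^2q^2)^{|I\setminus I'|/2}.$$
Here $R^{2(s+3)}=e^{no_\delta}$, so taking $I'=I$ proves the second claim. For independent $I,I'$, the hypergeometric variable $|I\setminus I'|$ exceeds $cn$ outside probability $e^{-cn}$. Hence $|q|\ge q_0$ contributes at most $e^{-c'n+no_\delta}$. ∎

### 8.3 Concluding the proof

Let $Z^*$ be $Z$ with the averages restricted to traps. Lemma 4 gives $\mathbb EZ^*\ge\frac12$. Lemma 5 then gives $\mathbb P(Z^*\ge\frac14)\ge(16n^3)^{-1}$. By Markov's inequality, the average of $Z_I^2$ is at most $e^{no_\delta}$ outside probability $e^{-\delta n}$.

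By Cauchy–Schwarz, there is thus a set of matrices, of probability at least $n^{-4}$, for which a fraction $e^{-no_\delta}$ of the sets $I$ belong to a trap. Choose one ellipsoid for each such $I$. By condition 3, no point lies in more than $e^{no_\delta}$ of them.

By Gaussian concentration, $X$ is w.h.p. within Frobenius distance $\log n$ of such a matrix. On the ball of radius $2R$, this perturbation changes the sums in conditions 1 and 2 by $o(n)$. A minimizer of $F$ over any of the ellipsoids therefore has $F_I\le2\delta^{10}n+o(n)$, so it is interior.

By (11), more than $d$ of its residuals lie in the well. By Lemma 2, they do not all vanish, and the Hessian is positive definite. Hence $N(2R)\ge\binom{n'}de^{-no_\delta}$ w.h.p. Taking $\delta$ small finishes the proof. ∎

## 9 The role of the outliers: Proofs of Theorems 3(c) and 5

Here $\rho$ is the Student loss. Slabs in $\mathbb R^{d+1}$ have VC dimension $O(d)$. So for fixed $M$ and $R_0$, w.h.p. every $|\theta|\ge R_0$ has at most $\eta n$ residuals in $[-M,M]$, where
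$$\eta=M/R_0+C\sqrt{d/n}+o(1).$$
By (3), every critical point with $|\theta|\ge R_0$ then satisfies
$$\sum_i|\psi(r_i)|\,|w_i|\ge(1-\eta-M^{-2})\,n.\tag{12}$$
Lemma 6 in the appendix shows that the ball $|\theta|\le R_0$ contains at most one critical point when $n/d$ is large.

### 9.1 Proof of Theorem 3(c)

For any $L$, the left side of (12) is at most
$$\sum_i|w_i|\mathbf 1_{|w_i|>L}+Ln(\eta+1/M).$$
Since $\mathbb E|w_1|<\infty$, choosing $L$, $M$, $R_0$ and $\alpha$ large, in this order, contradicts (12). There is thus at most one critical point. One exists because $F$ is coercive. ∎

### 9.2 Upper bound in Theorem 5

Say that observation $i$ is *held* at $\theta$ if $|w_i|>\varepsilon n$ and $|r_i|\le M$.

**Step 1: A distant critical point holds at least $\min(J_n,d+1)$ observations.** Fix $\delta>0$ and split the sum in (12) into three parts.

- By Lemma 7 in the appendix, the terms with $|w_i|\le\varepsilon n$ add up to at most $\delta n$ with probability at least $1-\delta$, for small $\varepsilon$ and large $R_0$.
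- The other terms that are not held add up to at most $M^{-1}\sum_{|w_i|>\varepsilon n}|w_i|$. This sum is $O_{\mathbb P}(n)$, so the same bound holds for large $M$.
- A held term is at most $|w_i|/2$.

Choose $\varepsilon$, $M$ and $R_0$ in this order. With probability at least $1-3\delta$, every critical point outside the ball has $\sum_{\rm held}|w_i|\ge(2-C\delta)n$. The variables $\sum_{i\le j}\Gamma_i^{-1}$ have no atoms. The claim therefore holds with limiting probability tending to $1$ as $\delta\to0$.

**Step 2: Counting.** Let $N_j$ count the minima that hold at least $j$ observations. Apply Lemma 1, using $\varphi(v+r)\le3\varphi(v)$ for $|r|\le1$. Change variables from $(\theta,r_{I^c})$ to $v_I=X_I\theta$ and $w_{I^c}$.

Each of the $\binom nd$ terms becomes at most $3^d$ times a probability under which $v_I$ and $w_{I^c}$ have independent Cauchy entries. An index $i\in I$ can be held only if $|v_i|>\varepsilon n-1$, which has probability $O(1/n)$. Given $v_I$, the indices $l\notin I$ are held independently, each with probability at most $2M/(\varepsilon n)^2$.

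At least $j$ indices are therefore held with probability $O(n^{-j})$. Hence $\mathbb EN_j=O(n^{d-j})$ for $j\le d+1$.

On the event of Step 1 and Lemma 6, $N\le1+N_{\min(J_n,d+1)}$. This gives $N=O_{\mathbb P}(n^{(d-J_n)_+})$ and $\mathbb P(N>1,J_n>d)\to0$.

### 9.3 Lower bound in Theorem 5

Since $N\ge1$, we may assume $j=J_n<d$. Let $A$ index the $j$ largest $|w_i|$, and condition on $w$ and $X_A$. Outside an event of arbitrarily small probability:

- $\sum_A|w_i|\ge(2+2c)n$ and $\|w\|_\infty\le Cn$;
- at least $n/3$ of the $w_i$ lie in $[-1,1]$;
- $X_A$ lies in a fixed compact set of matrices of full rank.

Put $g=\sum_A\operatorname{sign}(w_i)x_i$. Consider the sets $I=A\cup\{i_0\}\cup B$ of size $d$ with
$$|w_{i_0}|\le1,\qquad|x_{i_0}+g|\le\log^{-6}n .$$
The number of possible $i_0$ is binomial and concentrates. So w.h.p. there are at least $cn^{d-j}\log^{-6d}n$ such sets. By Markov's inequality, it suffices to show that a fixed $I$, conditioned to be of this kind, satisfies (9) on $[-1,1]^I$ w.h.p.

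Let $u=(\operatorname{sign}w_A,1,0)$, so that $X_I^{\mathsf T}u=x_{i_0}+g$. Put $h=u\cdot w_I$, which is at least $(2+c)n$. Let $Y=X_{A\cup B}$, and let $\omega$ be a unit vector in $\ker Y$. W.h.p.,
$$\sigma_{\min}(Y)\ge\frac1{\log n},\qquad|\omega\cdot X_I^{\mathsf T}u|\ge\frac{|X_I^{\mathsf T}u|}{\log n},\qquad\max_l|x_l|\le\frac{\log n}2 .$$
As in Step 2 of Lemma 3, $q_l=\xi_lu+f_l$ with $|f_l|\le\log^3n$. Since $r_l(0)=w_l-\xi_lh-f_l\cdot w_I$, it follows that
$$\|q_l\|_\infty\le|r_l(0)|/h+C\log^3n .$$

The elemental fit $X_I^{-1}w_I$ has norm $R\ge h/|X_I^{\mathsf T}u|\ge n\log^6n$. Given $X_I$, each $r_l(0)$ has density at most $1/R$. Truncating at $|r_l(0)|\ge R/n^2$, which holds for all $l$ w.h.p., gives
$$\sum_{l\notin I}\frac1{|r_l(0)|}=O_{\mathbb P}\Big(\frac{n\log n}R\Big)=O_{\mathbb P}(\log^{-5}n).$$
Consequently $r_l(a)=(1+o(1))\,r_l(0)$ uniformly on the box, and
$$\|\nabla G\|_\infty\le\sum_{l\notin I}\frac{\|q_l\|_\infty}{|r_l(a)|}\le\frac nh+o(1)<\frac12 .$$
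At the resulting minimum, $I=\{i:|r_i|<1\}$. Different sets thus give different minima. ∎

## Appendix A Two uniform estimates

The first lemma is of the same type as results in [MBM18, MS26]. We include a proof that needs no moments of the noise.

**Lemma 6.** *For the Student likelihood with any $\gamma>0$, and any $R_0$, there is $\alpha_0$ with the following property. If $n\ge\alpha_0d$, then w.h.p. the ball $|\theta|\le R_0$ contains at most one critical point.*

*Proof.* Write $v_i=x_i\cdot\theta$ and work on the event $\|X\|_{\rm op}\le3\sqrt n$.

**Near the origin.** Integration by parts gives $c_0:=\mathbb E\rho''(w_1)=(\gamma+1)\mathbb E\psi(w_1)^2>0$. Also $\rho''(w-v)\ge\rho''(w)-2\min(|v|,1)$. If $|\theta|\le\delta^2$, at most $9\delta^2n$ indices have $|v_i|>\delta$. Hence
$$\nabla^2\hat R_n\succeq\frac1n\sum_i\rho''(w_i)x_ix_i^{\mathsf T}-\Big(18\delta+\frac2n\max_{|S|\le9\delta^2n}\|X_S\|_{\rm op}^2\Big)I_d .$$
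The first term is within $C\sqrt{d/n}+o(1)$ of $c_0I_d$. By a union bound, the maximum is at most $C(d+n\delta^2\log(1/\delta))$. For small $\delta$ and large $\alpha_0$, the risk is strictly convex on $|\theta|\le\delta^2$.

**On the annulus $\delta^2\le|\theta|\le R_0$.** The function
$$v\mapsto\mathbb E\psi(v-w_1)=\int_0^\infty\psi(r)\,[\varphi(v-r)-\varphi(v+r)]\,dr$$
has the sign of $v$. So $\theta\cdot\nabla\hat R_n=n^{-1}\sum_iv_i\psi(v_i-w_i)$ has mean at least some $c_1>0$, independent of $d$.

Truncate the factor $v_i$ at $\pm L$. This changes the sum and its mean by at most $9R_0^2/L$. The truncated summands are bounded and $(L+1)$-Lipschitz in $v_i$. By the contraction and bounded differences inequalities, their average deviates from its mean by at most $CLR_0\sqrt{d/n}+o(1)$, uniformly. Taking $L$ and then $\alpha_0$ large gives $\theta\cdot\nabla\hat R_n>0$. ∎

**Lemma 7.** *For Cauchy noise and fixed $d$, the quantity*
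$$\mathbb E\sup_{|\theta|\ge R_0}\frac1n\sum_{|w_i|\le\varepsilon n}|w_i|\,|\psi(r_i)|$$
*tends to $0$ as $\varepsilon\to0$ and $R_0\to\infty$, uniformly in $n$.*

*Proof.* Let $\mathcal A$ be a class of sets containing $\emptyset$, and let $\Delta$ be its number of traces on an i.i.d. sample $(V_i)$. Symmetrization with random signs $\epsilon_i$ gives
$$\mathbb E\sup_{A\in\mathcal A}\Big[\sum_i\mathbf 1_A(V_i)-2n\mathbb P(A)\Big]\le\mathbb E\sup_{A\in\mathcal A}\sum_i(3\epsilon_i-1)\mathbf 1_A(V_i)\le\frac92\,\mathbb E\log\Delta .$$
The last step uses $\mathbb Ee^{2(3\epsilon_1-1)/9}\le1$.

Apply this to the sets $\{|w|>u,\ |w-x\cdot\theta|\le t\}$, with $u$ and $t$ fixed. On average at most $n/u$ observations have $|w_i|>u$. Sauer's lemma therefore gives $\mathbb E\log\Delta\le C_d\log(2+n/u)$.

Now integrate against $t^{-2}\,dt\,du$ over $t\ge1$ and $0\le u\le\varepsilon n$. The quantity in the lemma is at most
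$$2\sup_{|\theta|\ge R_0}\mathbb E\big[|w_1|\min(1,|r_1|^{-1})\big]+C_d\int_0^\varepsilon\log(2+1/u)\,du .$$
The second term vanishes with $\varepsilon$. The first vanishes as $R_0\to\infty$, because
$$\mathbb E\big[|w_1|\min(1,|w_1-v|^{-1})\big]\le C\,\frac{\log(2+|v|)}{1+|v|}.\qquad∎$$
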